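# Strong Ergodicity of Simulated Quantum Annealing With Data Augmentation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article gives a short, self-contained proof of the strong ergodicity theorem of Hu and Wang (2021) for simulated quantum annealing with data augmentation. The setting is a finite Ising system with a fixed temperature, a fixed number (at least two) of Trotter slices, a symmetric irreducible proposal, and a positive transverse field that decreases to zero no faster than a stated power law. The proof follows the amount by which the law of the chain falls short of the unnormalized Boltzmann weights. Both a Markov step and a reduction of the field can only lower the weighted square of this shortfall, so one telescoping sum gives convergence. No ergodicity criterion, multistep transition bound, or spectral gap estimate is needed. The same argument removes the graph distance from the exponent of the schedule.

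**KEYWORDS:** Annealing schedule; Hamming distance; Inhomogeneous Markov chain; Simulated quantum annealing; Strong ergodicity

## 1. Introduction

Many combinatorial optimization problems amount to minimizing the energy of an Ising model. Simulated annealing (SA) searches for the minimum with a Markov chain whose temperature is gradually lowered (Kirkpatrick, Gelatt, and Vecchi 1983; Geman and Geman 1984). Quantum annealing lowers a transverse field instead (Kadowaki and Nishimori 1998), and simulated quantum annealing (SQA) imitates it on a classical computer by sampling coupled copies of the model (Martoňák, Santoro, and Tosatti 2002). Hu and Wang (2021) proposed a data augmentation version, SQA-DA. Their main result, Theorem 2 of that article, states that its chain is strongly ergodic when the proposal is symmetric and irreducible and the field decreases to zero slowly enough.

Their proof follows Morita and Nishimori (2006, 2008) and Winkler (2012), along a route established for SA by Mitra, Romeo, and Sangiovanni-Vincentelli (1986) and Anily and Federgruen (1987). It has four stages. One bounds multistep transition probabilities from below, deduces weak ergodicity from a contraction coefficient criterion, shows that the stationary distributions have summable increments, and invokes a general theorem to obtain strong ergodicity. A second route through the SA theory uses spectral gap or rapid mixing estimates (Holley and Stroock 1988; Nolte and Schrader 2000). More recently, He et al. (2026) analyzed continuous-time annealing through a transport cost, and Kimura and Nishimori (2022) studied SQA through an asymptotic adiabatic condition. All of these approaches must control the error caused by the movement of the stationary distribution.

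In the proof given here that error never appears. The unnormalized Boltzmann weights decrease pointwise to the limit distribution. If we measure only how far the law of the chain lies *below* these weights, their movement works in our favor. What remains is the identity $\operatorname{Var}X=EX^2-(EX)^2$, summed over time. The proof invokes no result from Markov chain theory.

The ingredients have precedents. The closest work we know is Moumeni (2024), which builds on Dembo, Huang, and Zheng (2017). It combines monotone unnormalized invariant measures with $\ell^2$ estimates, for measures that increase in time, and obtains merging bounds from functional inequalities. The largest relative shortfall is an unnormalized form of the separation distance of Aldous and Diaconis (1987). The one-step variance identity is familiar from Mihail (1989) and Fill (1991), and Touri and Nedić (2014) sum a similar identity for products of stochastic matrices. Our contribution is to apply this identity to the shortfall from decreasing weights, which yields the limit distribution directly.

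Section 2 describes the chain, Section 3 states the theorem and examines its assumptions, and Section 4 concludes. Appendix A contains the entire proof of the theorem. Appendix B contains two examples on which that proof does not depend.

## 2. Simulated Quantum Annealing With Data Augmentation

### 2.1. The Ising Model With Trotter Slices

Fix a temperature $T>0$, a graph with $d\ge1$ sites and couplings $J_{ij}$, and a number $\tau$ of Trotter slices. A state is a configuration matrix $x=(s^1,\dots,s^\tau)$ with $s^k\in\{-1,+1\}^d$ and $s^{\tau+1}=s^1$. On the finite set $\mathcal S$ of states, define

$$
q(x)\propto\exp\Big\{\frac1{\tau T}\sum_{k=1}^{\tau}\sum_{(i,j)}J_{ij}s_i^ks_j^k\Big\},\qquad
\Lambda(x)=\#\{(i,k):s_i^k\ne s_i^{k+1}\}.
$$

Thus $q>0$ describes $\tau$ independent Ising models, and the total neighboring Hamming distance $\Lambda$ satisfies $0\le\Lambda\le d\tau$. We scale $q$ so that

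$$
\mu(x)=q(x)\,\mathbf I(\Lambda(x)=0)
$$

is a probability distribution. We call the model *nondegenerate* if $\Lambda$ and $q$ are not both constant. This is automatic when $\tau\ge2$.

### 2.2. The SQA-DA Chain

At time $t=0,1,\dots$, the transverse field $\Gamma(t)>0$ couples neighboring slices with strength $J^\perp(t)=\frac{\tau T}{2}\ln\coth\frac{\Gamma(t)}{\tau T}$. Put

$$
\theta_t=e^{-2J^\perp(t)/\tau T}=\tanh\frac{\Gamma(t)}{\tau T}\in(0,1).
$$

From state $x$, the algorithm draws a threshold equal to $\Lambda(x)$ plus an exponential variable of rate $2J^\perp(t)/\tau T$. It then attempts a Metropolis move for $q$, which is refused if it takes $\Lambda$ above the threshold. Averaging over the threshold gives the transition matrix in (C1) below.

## 3. Convergence Theory

### 3.1. Strong Ergodicity

Let $G_t$ be the transition matrix at time $t$. Write $p_t=p_{t_0}G_{t_0}\cdots G_{t-1}$ for the law at time $t$ of the chain started with law $p_{t_0}$ at time $t_0$.

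**Definition 1.** The chain is *strongly ergodic with limit* $\mu$ if, for every $t_0\ge0$,

$$
\lim_{t\to\infty}\ \sup_{p_{t_0}}\ \sum_{x}|p_t(x)-\mu(x)|=0 .
$$

We work under the following conditions, writing $u^+=\max\{u,0\}$.

**(C1)** For $x\neq y$,

$$
G_t(x,y)=N(x,y)\min\Big\{1,\frac{q(y)}{q(x)}\Big\}\,\theta_t^{(\Lambda(y)-\Lambda(x))^+},
$$

and $G_t(x,x)=1-\sum_{y\ne x}G_t(x,y)$.

**(C2)** The proposal $N$ is a symmetric irreducible transition matrix. It may have zero entries.

**(C3)** The field $\Gamma(t)$ is positive and nonincreasing, and tends to zero.

Let $R\ge1$ be the largest number of proposal steps needed to reach a local maximum of $\Lambda$ from another state.

**Theorem 1.** *Suppose that the model is nondegenerate and that (C1)–(C3) hold. If*

$$
\Gamma(t)\ \ge\ \tau T\tanh^{-1}\frac1{(t+2)^{1/(d\tau R)}}\qquad(t\ge0),\tag{1}
$$

*or, more generally, if*

$$
\sum_{t=0}^\infty\theta_t^{\,d\tau}=\infty,\tag{2}
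$$

*then the SQA-DA chain is strongly ergodic with limit $\mu$.*

**Remark 1.** The statement under (1) is Theorem 2 of Hu and Wang (2021). Condition (C3) is the requirement stated in their Remark 2 and used in their Appendix B. Inequality (1) gives $\theta_t^{d\tau}\ge(t+2)^{-1/R}\ge(t+2)^{-1}$, and hence (2). Only $R\ge1$ matters here, so the theorem also covers other conventions for $R$, such as that of Morita and Nishimori (2006).

**Remark 2.** The only degenerate model is a single slice with all couplings zero. Then $G_t=N$ for all $t$ and nothing is annealed. If $N$ is periodic, the conclusion is false. If $N$ is aperiodic, the proof applies with a closed walk of odd length in place of the loop in Step 3.

**Remark 3.** The proof rests on the choice of Lyapunov function. For the weights $w_t=q\,\theta_t^\Lambda$, the usual chi-square sum $\sum_x p_t(x)^2/w_t(x)$ increases when the weights decrease, and this increase has to be balanced against a rate of mixing. The one-sided sum $\sum_x\{(w_t(x)-p_t(x))^+\}^2/w_t(x)$ cannot increase when the weights decrease, so there is nothing to balance.

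### 3.2. The Conditions on the Annealing Schedule

The next result shows that (2) cannot be weakened for general proposals when $\tau$ is even, and that the monotonicity in (C3) cannot be omitted.

**Proposition 1.** *Assume (C1).*

*(i) If $\tau$ is even, there is a proposal satisfying (C2) for which, under (C3), strong ergodicity with limit $\mu$ is equivalent to (2).*

*(ii) For $d=1$ and $\tau=4$, there are a proposal satisfying (C2) and a nonmonotone positive schedule, tending to zero and satisfying (1), for which $p_t$ does not converge to $\mu$.*

## 4. Conclusion and Discussion

We have derived the strong ergodicity of SQA-DA, for nondegenerate models under (C1)–(C3) and a slow enough schedule, from one pointwise inequality and one telescoping sum. Condition (2) admits fields of order $t^{-1/(d\tau)}$, compared with $t^{-1/(d\tau R)}$ in (1). This gain is a by-product of the proof. Finer conditions, which depend on the barriers of the particular landscape, have long been known for SA (Hajek 1988; Chiang and Chow 1989). It would be interesting to learn whether a one-sided argument can recover them as briefly.

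## Appendix A. Proof of Theorem 1

*Proof.* By Remark 1 it suffices to assume (2). Define

$$
w_t(x)=q(x)\,\theta_t^{\Lambda(x)},\qquad Z_t=\sum_xw_t(x),\qquad a_t(x,y)=w_t(x)G_t(x,y).
$$

By (C3), $w_t\downarrow\mu$ pointwise and $Z_t\downarrow1$. For $x\ne y$, (C1) gives

$$
a_t(x,y)=N(x,y)\min\{q(x),q(y)\}\,\theta_t^{\max\{\Lambda(x),\Lambda(y)\}}.
$$

Hence, for all $x$ and $y$,

$$
a_t(x,y)=a_t(y,x)\qquad\text{and}\qquad a_t(x,y)\ge\theta_t^{d\tau}a_0(x,y).\tag{A.1}
$$

On the diagonal, the inequality follows from $w_t\ge\theta_t^{d\tau}w_0$ and $G_t(x,x)\ge G_0(x,x)$. The latter holds because the off-diagonal entries of $G_t$ are nonincreasing in $t$.

Fix $t_0$ and $p_{t_0}$. For $t\ge t_0$, define the relative shortfall and its one-step average,

$$
g_t(x)=\Big(1-\frac{p_t(x)}{w_t(x)}\Big)^+,\qquad h_t(x)=\sum_yG_t(x,y)g_t(y).
$$

Both take values in $[0,1]$, and $p_t\ge(1-g_t)w_t$. We show that $M_t=\max_xg_t(x)$ tends to zero.

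*Step 1: a pointwise inequality.* By the symmetry of $a_t$,

$$
p_{t+1}(x)\ \ge\ \sum_y(1-g_t(y))\,a_t(y,x)\ =\ (1-h_t(x))\,w_t(x)\ \ge\ (1-h_t(x))\,w_{t+1}(x).
$$

Therefore

$$
0\le g_{t+1}\le h_t,\tag{A.2}
$$

and in particular $M_t$ is nonincreasing.

*Step 2: a telescoping sum.* Let $E_t=\sum_xw_t(x)g_t(x)^2$. Since $h_t(x)$ is the mean of $g_t$ under $G_t(x,\cdot)$, and $\sum_xa_t(x,y)=w_t(y)$,

$$
\sum_{x,y}a_t(x,y)\big(g_t(y)-h_t(x)\big)^2=E_t-\sum_xw_t(x)h_t(x)^2\le E_t-E_{t+1}.
$$

The inequality uses (A.2) and $w_{t+1}\le w_t$. Summing over $t$ and applying (A.1) gives

$$
\sum_{t\ge t_0}\theta_t^{d\tau}\sum_{x,y}a_0(x,y)\big(g_t(y)-h_t(x)\big)^2\le E_{t_0}<\infty.
$$

By (2), the inner sum tends to zero along some sequence of times.

*Step 3: the shortfall vanishes.* Join $x$ and $y$ by an edge when $a_0(x,y)>0$. This graph is connected by (C2). It also has a loop, because by nondegeneracy some proposed move raises $\Lambda$ or lowers $q$, and so is rejected with positive probability. Any two states are therefore joined by a walk of even length: pass through the state with the loop, and use the loop once if necessary.

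Along the times from Step 2, $g_t(y)-h_t(x)\to0$ for every edge $(x,y)$. Thus $g_t(y)-g_t(z)\to0$ whenever $y$ and $z$ have a common neighbor, and then, by the even walks, for all $y$ and $z$. Moreover, $p_t$ has mass $1$ and $w_t$ has mass $Z_t$, so some state has $p_t(x)/w_t(x)\ge1/Z_t$. This gives $\min_xg_t(x)\le1-1/Z_t\to0$. Hence $M_t\to0$ along these times, and so along all times by Step 1.

Finally, $p_t\ge(1-M_t)w_t\ge(1-M_t)\mu$, so

$$
\sum_x|p_t(x)-\mu(x)|=2\sum_x(\mu(x)-p_t(x))^+\le2M_t\to0.
$$

The convergence is uniform in $p_{t_0}$, since every initial law is a mixture of the finitely many point masses. $\square$

## Appendix B. Proof of Proposition 1

*Proof.* (i) Theorem 1 gives sufficiency. For necessity, let $v$ be a state whose slices alternate in sign, so that $\Lambda(v)=d\tau$. Set $N(x,v)=N(v,x)=1/|\mathcal S|$ for $x\ne v$, and put the remaining mass on the diagonal. A state $x$ with $\Lambda(x)=0$ is left at time $k$ with probability at most $\theta_k^{d\tau}$. The chain started from $x$ at time $t_0$ therefore has $p_t(x)\ge1-\sum_{k\ge t_0}\theta_k^{d\tau}$ for all $t\ge t_0$. If (2) fails, this bound exceeds $\mu(x)$ for large $t_0$, because $\mu(x)<1$.

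(ii) Here $q$ is constant. Let

$$
a=(+,+,+,+),\quad b=(-,-,-,-),\quad u=(+,+,+,-),\quad v=(+,-,+,-),
$$

whose values of $\Lambda$ are $0,0,2,4$. Then $\mu(a)=\mu(b)=1/2$. Form a tree on the 16 states by joining $a$ to $u$, and joining $v$ to every state other than $a$ and itself. Let $N=1/16$ on the edges, with the remaining mass on the diagonal.

Fix $\rho\in(0,1)$, and consider a period of two steps, with $\theta^2=\rho$ and then $\theta^2=\rho^2$. The two-step matrix is irreducible with positive diagonal, so under repetition the law converges to its stationary distribution $\nu$. Let $\nu'$ be the image of $\nu$ under the first step. In stationarity, the net flow across each edge of the tree over one period is zero. For the edges $au$, $uv$, and $bv$, this says

$$
\rho\,\nu(a)+\rho^2\nu'(a)=\nu(u)+\nu'(u),
$$

$$
\rho\,\nu(u)+\rho^2\nu'(u)=\nu(v)+\nu'(v)=\rho^2\nu(b)+\rho^4\nu'(b).
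$$

Since $\nu'(u)\ge\rho\,\nu(a)/16$, the first line gives $\nu(u)\le\frac{15}{16}\rho\,\nu(a)+\rho^2$. It also gives $\nu'(u)\le2\rho$. The second line then yields

$$
\nu(b)\le\tfrac{15}{16}\,\nu(a)+3\rho.\tag{B.1}
$$

Now build the schedule from consecutive blocks $k=1,2,\dots$, starting at time $0$. Block $k$ repeats the period with $\rho_k=(k+1)^{-1/(4R)}$, at least once, and often enough that any law is brought within $1/k$ of the corresponding $\nu$. Every time $t$ in block $k$ satisfies $t\ge k-1$, so $\theta_t\ge\rho_k\ge(t+2)^{-1/(4R)}$. Thus (1) holds, and $\theta_t\to0$. If $p_t\to\mu$, then (B.1) at the ends of the blocks would give $1/2\le15/32$, a contradiction. $\square$
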